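# Composite iterations with means of nonexpansive semigroups: strong convergence without uniform convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a viscosity iteration that applies a strongly nonexpansive mapping and then the integral mean over $[0,t_n]$ of a nonexpansive semigroup, assuming that they have a common fixed point. We prove strong convergence in every reflexive Banach space with a uniformly Gâteaux differentiable norm and the fixed point property, and hence in every uniformly smooth space. The norm need not be strictly convex. The viscosity weights $\alpha_n$ and relaxation weights $\beta_n$ are subject to $\sum\alpha_n=\infty$ and $\alpha_n/(1-\beta_n)\to0$, with no condition on their variation. For semigroups on the whole space, $\inf t_n>0$ suffices. On closed convex subsets we treat a constant anchor with $t_n\to\infty$, which removes uniform convexity from the theorem of Shioji and Takahashi for nonexpansive semigroups. The Hilbert space case strengthens a theorem of Jeong on generalized mixed equilibrium problems and variational inclusions, for resolvent parameters bounded away from the ends of their ranges.

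**MSC:** 47H09; 47H10; 47H20; 47J25

**Keywords:** nonexpansive semigroup; integral mean; uniformly Gâteaux differentiable norm; generalized mixed equilibrium problem; variational inclusion

## 1 Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Banach space $X$, and $F(W)$ is the fixed point set of a mapping $W$. A mapping $W:C\to C$ is *nonexpansive* if it is $1$-Lipschitz. It is *strongly nonexpansive* [2] if, in addition, $(x_n-y_n)-(Wx_n-Wy_n)\to0$ whenever $\{x_n-y_n\}$ is bounded and $\|x_n-y_n\|-\|Wx_n-Wy_n\|\to0$.

A *one-parameter nonexpansive semigroup* is a family $\mathfrak S=\{T(s):s\ge0\}$ of nonexpansive self-mappings of $C$, with continuous orbits, such that $T(0)=I$ and $T(s+t)=T(s)T(t)$. We write $F(\mathfrak S)$ for its common fixed point set and put
$$\sigma_tx=\frac1t\int_0^tT(s)x\,ds .$$

Suppose first that $X=H$ is a Hilbert space. A mapping $B$ is *$\beta$-inverse strongly monotone* if $\langle Bx-By,x-y\rangle\ge\beta\|Bx-By\|^2$ for all $x,y$. We call a pair $\theta:C\times C\to\mathbb R$, $\varphi:C\to\mathbb R$ *admissible* if:

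- $\theta(x,x)=0$ and $\theta(x,y)+\theta(y,x)\le0$;
- $\limsup_{t\downarrow0}\theta(tz+(1-t)x,y)\le\theta(x,y)$;
- $\varphi$ and all $\theta(x,\cdot)$ are convex and lower semicontinuous;
- for each $x\in H$ and $r>0$ there is $y\in C$ such that $\theta(z,y)+\varphi(y)-\varphi(z)+\frac1r\langle y-z,z-x\rangle<0$ for all $z\in C$ outside a bounded set.

For such a pair, $x\in H$ and $r>0$, exactly one point $z=T_r^{(\theta,\varphi)}x$ of $C$ satisfies
$$\theta(z,y)+\varphi(y)-\varphi(z)+\tfrac1r\langle y-z,z-x\rangle\ge0,\quad\forall y\in C, \tag{1.1}$$
and $T_r^{(\theta,\varphi)}$ is firmly nonexpansive [3].

We use the following Hilbert space data.

**(H)** The pairs $(\theta,\varphi)$, $(G_1,\phi)$, $(G_2,\psi)$ are admissible and $M:H\to2^H$ is maximal monotone. The mappings $F,B,B_1,B_2:H\to H$ are inverse strongly monotone with positive constants $\zeta,\beta,\zeta_1,\zeta_2$, and
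$$0<\lambda<2\beta,\qquad 0<\mu_i<2\zeta_i,\qquad 0<\inf\delta_n\le\sup\delta_n<2\zeta .$$

They define three problems. The *variational inclusion* $0\in Bx+Mx$ has solution set $I(B,M)$. The *generalized mixed equilibrium problem* asks for $x\in C$ with
$$\theta(x,y)+\varphi(y)-\varphi(x)+\langle Fx,y-x\rangle\ge0,\quad\forall y\in C,$$
and has solution set $GMEP$. The *system of generalized mixed equilibria* is, in resolvent form,
$$\bar x=T_{\mu_1}^{(G_1,\phi)}(\bar y-\mu_1B_1\bar y),\qquad \bar y=T_{\mu_2}^{(G_2,\psi)}(\bar x-\mu_2B_2\bar x). \tag{1.2}$$
The first components of its solutions form the fixed point set $\Omega$ of
$$\Gamma=T_{\mu_1}^{(G_1,\phi)}(I-\mu_1B_1)\,T_{\mu_2}^{(G_2,\psi)}(I-\mu_2B_2).$$

Building on work of Shehu [4] and others, Jeong obtained the following result.

**Theorem 1.1** ([1, Theorem 3.1]) *Assume* (H)*, and let $\mathfrak S$ be a one-parameter nonexpansive semigroup on $H$ with $\mathcal F=F(\mathfrak S)\cap GMEP\cap\Omega\cap I(B,M)\ne\emptyset$. Let $f$ be an $\alpha$-contraction, let $A$ be a strongly positive bounded linear operator with coefficient $\bar\gamma$ and $\|A\|\le1$, and let $0<\gamma\alpha<\bar\gamma$. Define*
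$$\begin{cases}y_n=\Gamma\,T_{\delta_n}^{(\theta,\varphi)}(x_n-\delta_nFx_n),\\ x_{n+1}=\alpha_n\gamma f(x_n)+\beta_nx_n+((1-\beta_n)I-\alpha_nA)\,\sigma_{t_n}(I+\lambda M)^{-1}(y_n-\lambda By_n).\end{cases} \tag{1.3}$$
*Suppose that $\alpha_n\in(0,1)$, $\beta_n\ge0$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, and*
$$\sum\bigl(|\alpha_{n+1}-\alpha_n|+\beta_n+|\delta_{n+1}-\delta_n|\bigr)<\infty,\qquad t_n\to\infty,\qquad\frac{t_n-t_{n-1}}{\alpha_nt_n}\to0. \tag{1.4}$$
*Then $\{x_n\}$ converges in norm to the point $x^*\in\mathcal F$ with $\langle(A-\gamma f)x^*,p-x^*\rangle\ge0$ for all $p\in\mathcal F$.*

We have stated the theorem with the strict inequalities that its proof uses; see Remark 3.2.

The proof depends on the estimate of Shimizu and Takahashi [5],
$$\lim_{t\to\infty}\ \sup_{x\in K}\|\sigma_tx-T(h)\sigma_tx\|=0, \tag{1.5}$$
valid for bounded closed convex invariant sets $K$. By Bruck's work [6], this estimate persists in uniformly convex spaces. Shioji and Takahashi [7] proved convergence of the anchored iteration with asymptotically invariant means in uniformly convex spaces with a uniformly Gâteaux differentiable norm. The viscosity versions [8, 9] and the version with variational inclusions [10] also assume uniform convexity.

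The results known to us for explicit schemes without uniform convexity require a compact domain [11–13], a uniformly asymptotically regular semigroup [14], or iteration mappings that form a strongly nonexpansive sequence [15]. For implicit schemes see [16]. There is a real obstruction: (1.5) can fail in a smooth space of dimension three (Example 3.1).

In this paper we prove convergence without (1.5) and without any convexity assumption on the norm. The space is reflexive, its norm is uniformly Gâteaux differentiable, and the fixed point condition (FP) below is assumed. For one-parameter semigroups, all three requirements hold in uniformly smooth spaces. In Hilbert spaces the result removes all of (1.4) from Theorem 1.1.

The replacement for (1.5) is Lemma 2.4. It compares the mean square distance to the iterates with a second convex function that the semigroup does not increase. The two functions may differ, but smoothness forces their derivatives to agree at the relevant fixed points.

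Some ingredients are borrowed. Minimizing a generalized limit of squared distances goes back to Reich [17] and Takahashi and Ueda [18]. The weights in (2.4) are familiar from the Krasnosel'skiĭ–Mann iteration [19]. The reduction of viscosity terms to a constant anchor follows Suzuki [20] and Aoyama and Kimura [21].

## 2 Preliminaries

From now on $X$ is reflexive and its norm is uniformly Gâteaux differentiable. The normalized duality mapping $J$ is then single-valued and norm-to-weak\* uniformly continuous on bounded sets, and
$$\|x\|^2+2\langle y,Jx\rangle\le\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle. \tag{2.1}$$
Put $q^y(x)=\|x-y\|^2$ and $\ell^{z,v}(x)=\langle v,J(x-z)\rangle$. Fix $z,v\in X$ and a bounded set $K$. For $x,x'\in K$, $0<\kappa\le1$ and $\varepsilon>0$ we have
$$0\le\|x-z\pm\kappa v\|^2-q^z(x)\mp2\kappa\ell^{z,v}(x)\le\kappa\,\omega(\kappa), \tag{2.2}$$
$$|\ell^{z,v}(x)-\ell^{z,v}(x')|\le\varepsilon+D_\varepsilon\|x-x'\|, \tag{2.3}$$
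where $\omega(\kappa)\to0$ as $\kappa\downarrow0$. The letters $D$ and $D_\varepsilon$ denote constants that may depend on the fixed vectors and sets, but not on $n$.

A *mean* on $\ell^\infty$, or on a space $C_b(\cdot)$ of bounded continuous functions, is a positive linear functional taking the value $1$ at the constant $1$.

We allow more general semigroups than $[0,\infty)$. Let $S$ be a semigroup with a topology for which multiplication is separately continuous. A *nonexpansive semigroup* $\mathfrak S=\{T(s):s\in S\}$ on $C$ consists of nonexpansive self-mappings with $T(st)=T(s)T(t)$ and continuous orbits. We always assume $F(\mathfrak S)\neq\emptyset$, so that orbits are bounded. Given means $\nu_n$ on $C_b(S)$, define $V_nx$ by
$$\langle V_nx,x^*\rangle=\nu_n\langle T(\cdot)x,x^*\rangle,\quad x^*\in X^*.$$
Each $V_n$ is nonexpansive, fixes $F(\mathfrak S)$ pointwise, and preserves every closed convex $\mathfrak S$-invariant set. We consider two cases.

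**(M1)** $\|\nu_n-l_h^*\nu_n\|\to0$ for each $h\in S$, where $(l_hg)(s)=g(hs)$.

**(M2)** $C=X$, $\mathfrak S$ is a one-parameter semigroup, $\nu_n$ is the uniform distribution on $[0,t_n]$, and $\tau:=\inf t_n>0$.

Case (M1) includes $V_n=\sigma_{t_n}$ with $t_n\to\infty$, and also $V_n=\frac1n\sum_{j=1}^nT^j$. Our fixed point condition is as follows.

**(FP)** Every nonempty bounded closed convex $\mathfrak S$-invariant subset of $C$ meets $F(\mathfrak S)$.

The space $X$ has the *fixed point property* if every nonexpansive self-mapping of a nonempty bounded closed convex subset has a fixed point.

**Lemma 2.1** ([22]) *In a reflexive space with the fixed point property, every commuting family of nonexpansive self-mappings of a nonempty bounded closed convex set has a common fixed point.*

Uniformly smooth spaces have the fixed point property [23], so (FP) holds there for commutative $S$. It also holds for every $S$ if $X$ is strictly convex, because the point of an invariant closed convex set nearest to a common fixed point is itself fixed. The recent preprint [24] asserts that all reflexive spaces have the fixed point property. With that result (FP) is automatic for commutative $S$, but we do not use it.

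**Lemma 2.2** ([25]) *Let $0\le a_{n+1}\le(1-\lambda_n)a_n+\lambda_nb_n+\varepsilon_n$, where $\lambda_n\in[0,1]$, $\sum\lambda_n=\infty$, $\limsup b_n\le0$, $\varepsilon_n\ge0$ and $\sum\varepsilon_n<\infty$. Then $a_n\to0$.*

**Lemma 2.3** *Let $K$ be bounded, let $\Lambda$ be a mean on $C_b(K)$, and put $\Psi(y)=\Lambda q^y$. Then $\Psi$ is convex, continuous, coercive and Gâteaux differentiable on $X$, with $\Psi'(z)v=-2\Lambda\ell^{z,v}$. If* (FP) *holds and $\Psi\circ T(h)\le\Psi$ on $C$ for all $h$, then some point of $F(\mathfrak S)$ minimizes $\Psi$ on $C$.*

*Proof* The first three properties are immediate, and (2.2) gives the derivative. By reflexivity, the minimizers on $C$ form a nonempty bounded closed convex set. Under the last hypothesis this set is invariant. $\square$

Let $c_n\in(0,1]$ and $\sum c_n=\infty$. Define a positive operator $P$ on $\ell^\infty$ by
$$(Pb)_1=b_1,\qquad(Pb)_{n+1}=(1-c_n)(Pb)_n+c_nb_n. \tag{2.4}$$
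Thus $(Pb)_n=\sum_kp_{nk}b_k$ is a convex combination, involving only $k<n$ when $n\ge2$. By Lemma 2.2, $P$ preserves the space $\mathbf c_0$ of sequences tending to zero.

Let $m$ be a mean on $\ell^\infty$ that vanishes on $\mathbf c_0$. Call $b\in\ell^\infty$ *$m$-null* if $m(P^i|b|)=0$ for all $i\ge0$. The $m$-null sequences form a closed $P$-invariant subspace containing $\mathbf c_0$. Moreover, $b$ is $m$-null if for every $\varepsilon>0$ there is an $m$-null $b^\varepsilon$ with $|b|\le\varepsilon+b^\varepsilon$.

Let $K\subset C$ be bounded, closed, convex and $\mathfrak S$-invariant, and let $\{x_n\}\subset K$. Put
$$E_ng=\sum_kp_{nk}\,\nu_k\bigl(g(T(\cdot)x_k)\bigr),\qquad \bar x_n=\sum_kp_{nk}V_kx_k,\qquad r_n=\|x_n-\bar x_n\|,$$
$$a_n(y)=\|x_n-y\|^2,\qquad\Delta(y)=Pa(y)-a(y).$$
Then $E_n$ is a mean on $C_b(K)$ with barycenter $\bar x_n$. By (2.1) and nonexpansiveness,
$$a_n(y)-Dr_n\le q^y(\bar x_n)\le E_nq^y\quad(y\in X),\qquad E_nq^y\le(Pa(y))_n\quad(y\in F(\mathfrak S)). \tag{2.5}$$

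**Lemma 2.4** *Assume* (M1) *or* (M2)*, suppose that $r$ is $m$-null, and put $\Phi(y)=m(a(y))$. There is a mean $\Lambda$ on $C_b(K)$ for which $\Psi(y)=\Lambda q^y$ satisfies:*

(i) *$\Psi(T(h)y)\le\Psi(y)$ for $y\in C$ and $h\in S$;*

(ii) *$\Phi\le\Psi$ on $F(\mathfrak S)$;*

(iii) *if $z\in F(\mathfrak S)$ and $\Delta(z)$ is $m$-null, then $\Psi(z)=\Phi(z)$ and $\Psi'(z)=\Phi'(z)$.*

*Proof* Note that $\Phi$ is itself of the form considered in Lemma 2.3.

*Case* (M1). Put $\Lambda g=m(E_ng)$. We have
$$\nu_k\|T(\cdot)x_k-T(h)y\|^2\le\nu_k\|T(h)T(\cdot)x_k-T(h)y\|^2+D\|\nu_k-l_h^*\nu_k\|\le\nu_k\|T(\cdot)x_k-y\|^2+o(1).$$
Applying $P$ and $m$ gives (i). By (2.5), $\Phi\le\Psi$ on all of $X$, with equality at each $z$ as in (iii). The differentiable function $\Psi-\Phi$ therefore has a minimum at $z$. This proves (ii) and (iii).

*Case* (M2). For a bounded Borel function $g(k,s)$ write
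$$\operatorname{Av}_n[g(k,s)]=\sum_kp_{nk}\frac1{t_k}\int_0^{t_k}g(k,s)\,ds .$$
We continue the orbit of $x_n$, in an averaged sense, to negative times. For $g\in C_b(K)$ and $\rho\ge0$, let $g_n(\rho)=g(T(\rho)x_n)$. For $\rho<0$, define recursively
$$g_1(\rho)=g(x_1),\qquad g_n(\rho)=\operatorname{Av}_n[g_k(\rho+s)]\quad(n\ge2). \tag{2.6}$$
Each $g_n$ is a Borel function, and $g\mapsto g_n(\rho)$ is a mean. Put
$$\Lambda g=\lim_R\ m\Bigl(\frac1R\int_{-R}^0g_n(\rho)\,d\rho\Bigr),$$
where the limit is taken along a free ultrafilter on $\mathbb N$.

We use the following Gronwall principle three times. Fix $R$. Let $U_n\ge0$ be uniformly bounded nondecreasing functions on $(0,R]$, extended by zero to $(-\infty,0]$. Suppose that $b\ge0$ is $m$-null and
$$U_n(L)\le b_n+\operatorname{Av}_n[U_k(L-s)],\quad n\ge2,\ 0<L\le R. \tag{2.7}$$
*Then $U(R)$ is $m$-null.* Indeed, after increasing $b_1$ we have $U(L)\le b+\tau^{-1}\int_0^LPU(l)\,dl$ coordinatewise. Iteration gives
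$$U(R)\le\sum_{i\ge0}\frac{(R/\tau)^i}{i!}P^ib,$$
and this series of $m$-null sequences converges in $\ell^\infty$.

*Proof of* (i) *and* (ii). Fix $y\in X$ and put
$$U_n(L)=\sup\{q_n^{T(h)y}(\rho+h)-q_n^y(\rho):\rho\ge-L,\ h\ge0\}.$$
These functions are uniformly bounded because the orbit of $y$ is bounded. The difference in braces is nonpositive when $\rho\ge0$. When $\rho+h<0$, it is at most $\operatorname{Av}_n[U_k(L-s)]$ by (2.6). When $\rho<0\le\rho+h$, nonexpansiveness and (2.5) give
$$\begin{aligned}q_n^{T(h)y}(\rho+h)&\le\|x_n-T(-\rho)y\|^2\le Dr_n+\operatorname{Av}_n\bigl[q_k^{T(-\rho)y}(s)\bigr]\\&\le Dr_n+\operatorname{Av}_n\bigl[q_k^y(\rho+s)+U_k(L-s)\bigr]\\&=Dr_n+q_n^y(\rho)+\operatorname{Av}_n[U_k(L-s)].\end{aligned}$$
So (2.7) holds with $b=Dr$, and $U(R)$ is $m$-null. Shifting the interval of integration by $h$, we get
$$\frac1R\int_{-R}^0q_n^{T(h)y}(\rho)\,d\rho\le\frac1R\int_{-R}^0q_n^y(\rho)\,d\rho+U_n(R)+\frac{Dh}R,$$
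with $D$ independent of $R$. This proves (i). If $y\in F(\mathfrak S)$, the choice $h=-\rho$ gives $a_n(y)\le q_n^y(\rho)+U_n(R)$ for $-R\le\rho\le0$. This proves (ii).

*Proof of* (iii). Fix $v\in X$, and write $q=q^z$ and $\ell=\ell^{z,v}$. Since $q_k(\rho)\le q(x_k)$ for $\rho\ge0$, the functions
$$U_n(L)=\sup_{\rho\ge-L}\bigl(q_n(\rho)-q(x_n)\bigr)$$
satisfy (2.7) with $b=|\Delta(z)|$. Hence $\Psi(z)\le\Phi(z)$, and (ii) gives equality.

For the derivatives, put
$$w_k=q(x_k)-\frac1{t_k}\int_0^{t_k}q(T(s)x_k)\,ds\ge0 .$$
By (2.5), both $E_nq-q(\bar x_n)$ and $(Pw)_n=(Pa(z))_n-E_nq$ lie between $0$ and $\Delta_n(z)+Dr_n$. They are therefore $m$-null.

In the present case $E_n$ is integration against a Borel probability measure. Let $\xi(x)=1$ if $\ell(x)\le\ell(\bar x_n)$, and $\xi(x)=-1$ otherwise. By (2.1), Jensen's inequality and (2.2),
$$q(\bar x_n)+2\kappa\,\ell(\bar x_n)E_n\xi\le\|\bar x_n-z+\kappa(E_n\xi)v\|^2\le E_nq+2\kappa E_n(\xi\ell)+\kappa\omega(\kappa).$$
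Thus
$$2E_n|\ell-\ell(\bar x_n)|\le\kappa^{-1}\bigl(E_nq-q(\bar x_n)\bigr)+\omega(\kappa).$$
Since $\kappa$ is arbitrary and $r$ is $m$-null, (2.3) shows that
$$b_n':=E_n|\ell-\ell(x_n)|\quad\text{is $m$-null}. \tag{2.8}$$

Next let $y_\pm=z\pm\kappa v$. These points are in the domain of the semigroup because $C=X$. Square the inequality $\|T(s)x-y_\pm\|\le\|x-y_\pm\|+\|T(s)y_\pm-y_\pm\|$ and apply (2.2). For $x\in K$ this gives
$$2\kappa|\ell(T(s)x)-\ell(x)|\le q(x)-q(T(s)x)+\kappa\omega(\kappa)+D\max_\pm\|T(s)y_\pm-y_\pm\|.$$
The function $s\mapsto q(T(s)x_k)$ is nonincreasing, so $q(x_k)-q(T(s)x_k)\le2w_k$ for $s\le\tau/2$. Given $\varepsilon>0$, we can therefore choose first $\kappa$ and then $\eta\in(0,\tau/2]$ so that
$$|\ell(T(s)x_k)-\ell(x_k)|\le\varepsilon+w_k/\kappa,\quad 0\le s\le\eta,\ k\ge1.$$
Consequently,
$$|\ell(x_k)-\ell(x_n)|\le\varepsilon+\frac{w_k}\kappa+\frac1\eta\int_0^\eta|\ell(T(s)x_k)-\ell(x_n)|\,ds,$$
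and so
$$b_n'':=\sum_kp_{nk}\min\{1,R/t_k\}\,|\ell(x_k)-\ell(x_n)|\le\varepsilon+\frac{(Pw)_n}\kappa+\frac R\eta\,b_n'.$$
Hence $b''$ is $m$-null.

Finally, put $U_n(L)=\sup_{-L\le\rho\le0}|\ell_n(\rho)-\ell(x_n)|$. For $-L\le\rho<0$ and $n\ge2$,
$$|\ell_n(\rho)-\ell(x_n)|\le\operatorname{Av}_n\bigl[|\ell_k(\rho+s)-\ell(x_n)|\bigr].$$
The part with $s\ge-\rho$ contributes at most $b_n'$, by the substitution $s'=\rho+s$. The part with $s<-\rho$ contributes at most $b_n''+\operatorname{Av}_n[U_k(L-s)]$. So (2.7) holds with $b=b'+b''$. It follows that $\Lambda\ell=m(\ell(x_n))$, that is, $\Psi'(z)v=\Phi'(z)v$. $\square$

## 3 Main results

**Theorem 3.1** *Let $X$ be a reflexive Banach space with a uniformly Gâteaux differentiable norm, and let $C\subset X$ be closed and convex. Let $\mathfrak S$ be a nonexpansive semigroup on $C$ satisfying* (FP)*, and let $V_n$ be as in* (M1) *or* (M2)*. Let $W,W_n:C\to C$ be nonexpansive with $\mathcal F=F(\mathfrak S)\cap F(W)\ne\emptyset$, and assume:*

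(W1) *$W$ is strongly nonexpansive, and $F(W)\subset F(W_n)$ for all $n$;*

(W2) *if $p\in\mathcal F$, $\{y_n\}\subset C$ is bounded and $\|y_n-p\|-\|W_ny_n-p\|\to0$, then $y_n-W_ny_n\to0$ and $y_n-Wy_n\to0$.*

*Let the weights satisfy*
$$0\le\beta_n<1,\qquad0\le\alpha_n\le1-\beta_n,\qquad\sum\alpha_n=\infty,\qquad\frac{\alpha_n}{1-\beta_n}\to0. \tag{C}$$

(a) *For all $u,x_1\in C$, the sequence*
$$x_{n+1}=\alpha_nu+\beta_nx_n+(1-\alpha_n-\beta_n)V_nW_nx_n \tag{3.1}$$
*converges in norm to the unique point $Qu\in\mathcal F$ such that*
$$\langle u-Qu,J(p-Qu)\rangle\le0,\quad\forall p\in\mathcal F. \tag{3.2}$$

(b) *Let $C=X$. Let $f:X\to X$ be an $\alpha$-contraction, let $A$ be a bounded linear operator with $\langle Ax,Jx\rangle\ge\bar\gamma\|x\|^2$, and let $0<\gamma\alpha<\bar\gamma$. For every $x_1\in X$, the sequence*
$$x_{n+1}=\alpha_n\gamma f(x_n)+\beta_nx_n+((1-\beta_n)I-\alpha_nA)V_nW_nx_n \tag{3.3}$$
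*converges in norm to the unique $x^*\in\mathcal F$ such that*
$$\langle(A-\gamma f)x^*,J(p-x^*)\rangle\ge0,\quad\forall p\in\mathcal F. \tag{3.4}$$

Conditions (W1) and (W2) hold in particular when $W_n=W$ is strongly nonexpansive.

*Proof* Steps 1–6 prove (a), and Step 7 proves (b). Put $c_n=1-\beta_n$ and $\vartheta_n=\alpha_n/c_n$. Fix $p_0\in\mathcal F$ and let
$$K=\{x\in C:\|x-p_0\|\le\max(\|u-p_0\|,\|x_1-p_0\|)\}.$$
This set is invariant under $\mathfrak S$, $V_n$, $W_n$ and $W$, so it contains $\{x_n\}$. We use the notation of Section 2, and put
$$e_n=\|x_n-W_nx_n\|+\|x_n-Wx_n\|.$$

**Step 1.** We bound $e$, $r$ and $\Delta(p)$ by the decrease of the distance to points of $\mathcal F$.

For $p\in\mathcal F$ define $d_n(p)$ by
$$c_nd_n(p)=a_n(p)-a_{n+1}(p)+\alpha_n\|u-p\|^2. \tag{3.5}$$
The sequence $d(p)$ is bounded, since $\|x_{n+1}-x_n\|\le c_n\operatorname{diam}K$. Convexity gives
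$$a_{n+1}(p)\le\alpha_n\|u-p\|^2+\beta_na_n(p)+c_n\|W_nx_n-p\|^2,$$
so $d_n(p)\ge\|x_n-p\|^2-\|W_nx_n-p\|^2\ge0$.

For every $\varepsilon>0$ there is $D_\varepsilon$ with
$$e_n\le\varepsilon+D_\varepsilon d_n(p_0)\quad\text{for all large }n. \tag{3.6}$$
Otherwise $d_n(p_0)\to0$ and $e_n>\varepsilon$ along a subsequence. This contradicts (W2), applied to the sequence equal to $x_n$ on that subsequence and to $p_0$ elsewhere.

Since $\bar x_{n+1}=\beta_n\bar x_n+c_nV_nx_n$, we have $r_{n+1}\le\beta_nr_n+c_n(e_n+D\vartheta_n)$. By (2.4) and (3.5),
$$\Delta_{n+1}(p)=\beta_n\Delta_n(p)+c_n\bigl(d_n(p)-\vartheta_n\|u-p\|^2\bigr).$$
Subtracting the recursions for $Pe$ and $Pd(p)$ and using Lemma 2.2, we obtain
$$r_n\le(Pe)_n+o(1),\qquad\Delta_n(p)=(Pd(p))_n+o(1). \tag{3.7}$$

**Step 2.** We construct a mean $m$ for which $r$ and all $\Delta(p)$, $p\in\mathcal F$, are null.

Let $\mathcal U$ be any free ultrafilter on $\mathbb N$, and put
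$$\pi_{N,k}=\prod_{j=k+1}^N(1-\alpha_j),\qquad m(b)=\lim_{N\to\mathcal U}\sum_{k=1}^N\alpha_k\pi_{N,k}\,b_{k+1}.$$
We have $\sum_{k=1}^N\alpha_k\pi_{N,k}=1-\pi_{N,0}$, and $\pi_{N,k}\to0$ for fixed $k$. So $m$ is a mean vanishing on $\mathbf c_0$.

Call a bounded sequence $b\ge0$ *light* if $\sup_N\sum_{k\le N}\pi_{N,k}c_kb_k<\infty$. For such $b$,
$$\sum_{k\le N}\pi_{N,k}c_kb_k\eta_k\to0\quad\text{whenever }\eta_k\to0. \tag{3.8}$$
As $\pi_{N,k}\in[0,1]$ is nondecreasing in $k$, summation by parts gives
$$\Bigl|\sum_{k\le N}\pi_{N,k}(b_k-b_{k+1})\Bigr|\le2\|b\|_\infty,\quad b\in\ell^\infty.$$
Hence $d(p)$ is light, by (3.5). Also $Pb$ is light whenever $b$ is, because
$$c_k\bigl((Pb)_k-b_k\bigr)=(Pb)_k-(Pb)_{k+1}. \tag{3.9}$$

If $b$ is light, then $(Pb)_{k+1}\le(Pb)_k+b_k$ and (3.8) with $\eta=\vartheta$ give $m(Pb)=0$. The same holds for each $P^ib$, so $Pb$ is $m$-null. Thus $Pd(p)$ is $m$-null, and (3.6) and (3.7) give the claim.

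**Step 3.** We construct a mean $\bar m$ for which $e$, $r$ and all $\Delta(y)$, $y\in F(\mathfrak S)$, are null, and such that $\Phi(y)=m(a(y))$ and $\bar\Phi(y)=\bar m(a(y))$ satisfy
$$\bar\Phi\le\Phi\ \text{ on }F(\mathfrak S),\qquad\bar\Phi=\Phi\ \text{ on }\mathcal F. \tag{3.10}$$

For $R\in\mathbb N$, let $I_n$ be the shortest interval of integers starting at $n$ with $\sum_{i\in I_n}c_i\ge R$. This sum is at most $R+1$. Put
$$(Z_Rb)_n=\frac{\sum_{i\in I_n}c_ib_i}{\sum_{i\in I_n}c_i},\qquad\bar m(b)=\lim_{R\to\mathcal U}m(Z_Rb).$$
Then $\bar m$ is a mean vanishing on $\mathbf c_0$. By (3.9), $\|Z_R(Pb-b)\|_\infty\le2\|b\|_\infty/R$, so $\bar m\circ P=\bar m$.

We claim that $m(Z_Rb)=0$ for light $b$. Let $\eta_i=\sum\{\alpha_k:i\in I_{k+1}\}$. The indices in this sum are the $k<i$ with $\sum_{k<j<i}c_j<R$. Their weights $c_k$ add up to at most $R+1$, and the least of these indices tends to infinity with $i$. Since $\vartheta_k\to0$, we get $\eta_i\to0$.

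If $k\le N<i$ and $i\in I_{k+1}$, then $i\in I_{N+1}$. Separating $i\le N$ from $i>N$ therefore gives
$$\sum_{k\le N}\alpha_k\pi_{N,k}\sum_{i\in I_{k+1}}c_ib_i\le\sum_{i\le N}\pi_{N,i}c_ib_i\eta_i+(R+1)\|b\|_\infty\sup_{i>N}\eta_i .$$
The right side tends to zero by (3.8), which proves the claim. Together with (3.6), it yields
$$m(Z_Rd(p))=m(Z_Re)=0,\quad p\in\mathcal F,\ R\in\mathbb N. \tag{3.11}$$

In particular $\bar m(e)=0$. By $P$-invariance and (3.7), $e$ and $r$ are $\bar m$-null. For $y\in F(\mathfrak S)$ we have $\bar m(\Delta(y))=0$, while $\Delta(y)\ge-Dr$ by (2.5). Hence $\bar m(|\Delta(y)|)=0$, and $\Delta(y)$ is $\bar m$-null.

For $y\in F(\mathfrak S)$, (3.1) gives $\|x_{i+1}-y\|\le\|x_i-y\|+c_i(e_i+\vartheta_i\|u-y\|)$. For $p\in\mathcal F$, (3.5) gives $a_{i+1}(p)\ge a_i(p)-c_id_i(p)$. Summing within $I_n$, we get
$$Z_Ra(y)\le a(y)+D(R+1)Z_R(e+\vartheta),\qquad Z_Ra(p)\ge a(p)-(R+1)Z_Rd(p).$$
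Apply $m$, use (3.11), and let $R\to\mathcal U$. This proves (3.10).

**Step 4.** Some $z\in\mathcal F$ minimizes $\bar\Phi$ on $C$.

Let $\bar\Psi$ be given by Lemma 2.4 for $\bar m$. By Lemma 2.3, some $z\in F(\mathfrak S)$ minimizes $\bar\Psi$ on $C$. By Step 3 and Lemma 2.4(iii), $\bar\Phi'(z)=\bar\Psi'(z)$. Since $\bar\Phi$ is convex, $z$ also minimizes $\bar\Phi$ on $C$. As $\bar m(e)=0$, it follows that
$$\bar m\bigl(\|x_n-z\|^2-\|Wx_n-Wz\|^2+e_n\bigr)=\bar\Phi(z)-\bar\Phi(Wz)\le0 .$$
The sequence on the left is nonnegative, so its lower limit is zero. Along a subsequence, therefore, $e_n\to0$ and $\|x_n-z\|-\|Wx_n-Wz\|\to0$. Strong nonexpansiveness gives $(x_n-Wx_n)-(z-Wz)\to0$ along this subsequence. Hence $Wz=z$.

**Step 5.** The same point $z$ minimizes $\Phi$ on $C$.

Let $\Psi$ be given by Lemma 2.4 for $m$. Part (iii) applies at $z$, by Step 2. For $y\in F(\mathfrak S)$, part (ii), (3.10) and Step 4 give
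$$\Psi(y)\ge\Phi(y)\ge\bar\Phi(y)\ge\bar\Phi(z)=\Phi(z)=\Psi(z).$$
By Lemma 2.3, the minimum of $\Psi$ on $C$ is attained in $F(\mathfrak S)$. So it is attained at $z$. Since $\Phi'(z)=\Psi'(z)$, the claim follows. In particular $\Phi'(z)(u-z)\ge0$, that is,
$$m\bigl(\langle u-z,J(x_n-z)\rangle\bigr)\le0. \tag{3.12}$$

**Step 6.** We show that $z$ solves (3.2) and that $x_n\to z$.

Let $p\in\mathcal F$. By (2.1),
$$a_{k+1}(p)\le(1-\alpha_k)^2a_k(p)+2\alpha_k\langle u-p,J(x_{k+1}-p)\rangle .$$
By convexity, $(1-\alpha_k)a_k(p)\ge a_{k+1}(p)-\alpha_k\|u-p\|^2$. Hence
$$a_{k+1}(p)\le(1-\alpha_k)a_k(p)+\alpha_k\bigl[2\langle u-p,J(x_{k+1}-p)\rangle-a_{k+1}(p)+\alpha_k\|u-p\|^2\bigr].$$
Iterating and passing to the limit along $\mathcal U$, we obtain
$$\lim_{N\to\mathcal U}a_{N+1}(p)+\Phi(p)\le2m\bigl(\langle u-p,J(x_n-p)\rangle\bigr). \tag{3.13}$$

With $p=z$, (3.12) shows that $x_{N+1}\to z$ along $\mathcal U$ and that $m(\|x_n-z\|^2)=0$. In view of (2.3), inequality (3.13) for arbitrary $p\in\mathcal F$ now reads
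$$\|z-p\|^2\le\langle u-p,J(z-p)\rangle .$$
This is (3.2) for $z$.

If $z'\in\mathcal F$ is another solution, adding the two inequalities gives $\|z-z'\|^2\le0$. Thus $z$ does not depend on $\mathcal U$. Since $\mathcal U$ was arbitrary, $x_n\to z$, and (a) is proved.

**Step 7.** We deduce (b).

Adding (3.2) for $u$ and $u'$ gives $\|Qu-Qu'\|^2\le\langle u-u',J(Qu-Qu')\rangle$, so $Q$ is nonexpansive. For $\rho>0$ and $y=(I-\rho A)x$,
$$(1+\rho\bar\gamma)\|y\|^2\le\langle(I+\rho A)y,Jy\rangle\le(1+\rho^2\|A\|^2)\|x\|\|y\| .$$
Fix $\gamma'\in(\gamma\alpha,\bar\gamma)$. Then $\|I-\rho A\|\le1-\rho\gamma'$ for all small $\rho\ge0$. For small $\rho>0$, the mapping $Q(I-\rho A+\rho\gamma f)$ is therefore a contraction. By (3.2), its fixed points are exactly the solutions of (3.4). So $x^*$ exists and is unique, and $x^*=Qu$ for $u=\gamma f(x^*)+(I-A)x^*$.

Let $\{y_n\}$ be generated by (3.1) with this anchor. By (a), $y_n\to x^*$, and hence $V_nW_ny_n\to x^*$. Write (3.3) as $x_{n+1}=\Theta_nx_n$. For large $n$, the Lipschitz constant of $\Theta_n$ is at most
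$$\alpha_n\gamma\alpha+\beta_n+c_n(1-\vartheta_n\gamma')=1-\alpha_n(\gamma'-\gamma\alpha).$$
Moreover,
$$y_{n+1}-\Theta_ny_n=\alpha_n\bigl[u-\gamma f(y_n)-(I-A)V_nW_ny_n\bigr]=o(\alpha_n).$$
Lemma 2.2 gives $\|x_n-y_n\|\to0$. $\square$

**Remark 3.1** The sequences
$$\alpha_n=\frac{2+(-1)^n}{4\sqrt n},\qquad\beta_n=\frac{1+(-1)^n}8,\qquad t_{2n-1}=1,\quad t_{2n}=n!$$
satisfy (C) and $\inf t_n>0$. They violate every condition that (1.4) imposes on them. Condition (C) also allows $\beta_n\to1$, for example $\alpha_n=1/n$ and $\beta_n=1-n^{-1/2}$.

**Corollary 3.1** *Theorem 1.1 remains true for every $x_1\in H$, without the assumption $\|A\|\le1$, when* (1.4) *and the other conditions on $\alpha_n,\beta_n$ are replaced by* (C) *and $\inf t_n>0$. Moreover, $(x^*,y^*)$ solves* (1.2)*, where $y^*=T_{\mu_2}^{(G_2,\psi)}(x^*-\mu_2B_2x^*)$.*

*Proof* Put $\delta=\inf\delta_n$ and
$$N_r=T_r^{(\theta,\varphi)}(I-rF),\qquad Y=(I+\lambda M)^{-1}(I-\lambda B),\qquad W_n=Y\Gamma N_{\delta_n},\qquad W=Y\Gamma N_\delta .$$
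The fixed point sets of $N_r$, $\Gamma$ and $Y$ are $GMEP$, $\Omega$ and $I(B,M)$. By (H) and the composition rule for averaged mappings [26, Chapter 4], there is $\kappa>0$ such that
$$\|Nx-Ny\|^2+\kappa\|(I-N)x-(I-N)y\|^2\le\|x-y\|^2 \tag{3.14}$$
for every $N\in\{N_\delta,N_{\delta_n},\Gamma,Y,W\}$. So $W$ is strongly nonexpansive. Applying (3.14) to the three factors with $y\in\mathcal F$ shows that
$$F(W)=F(W_n)=GMEP\cap\Omega\cap I(B,M).$$
This proves (W1).

Let $p$ and $\{y_n\}$ be as in (W2), and put $z_n=N_{\delta_n}y_n$. By (3.14), the differences $y_n-z_n$, $z_n-\Gamma z_n$ and $\Gamma z_n-Y\Gamma z_n$ tend to zero. Hence so do $y_n-W_ny_n$, $y_n-\Gamma y_n$ and $y_n-Yy_n$. By (1.1),
$$z_n=T_\delta^{(\theta,\varphi)}\Bigl(\tfrac\delta{\delta_n}y_n+\bigl(1-\tfrac\delta{\delta_n}\bigr)z_n-\delta Fy_n\Bigr),$$
so $\|N_\delta y_n-z_n\|\le\|y_n-z_n\|\to0$. Therefore
$$\|y_n-Wy_n\|\le\|y_n-Yy_n\|+\|y_n-\Gamma y_n\|+\|y_n-N_\delta y_n\|\to0,$$
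which proves (W2). Now apply Theorem 3.1(b) on $H$, in case (M2). The last assertion follows from $x^*\in\Omega$. $\square$

**Remark 3.2** In [1] the mappings $f,F,B,B_1,B_2$ are given on $C$, although the iterates may leave $C$. Nothing is lost by defining them on $H$: the Kirszbraun–Valentine theorem [23] extends $f$, $I-2\zeta F$, and so on, with the same Lipschitz constants.

The printed statement in [1] also admits $\gamma\alpha=\bar\gamma$ and the right endpoints for $\delta_n,\lambda,\mu_i$. Steps 1 and 3 of its proof need these values excluded, and we do not cover them. In that generality the statement is false. To see this, take $H=C=\mathbb R$, and let $M$, $B_1$, $B_2$ and the three admissible pairs vanish. Put
$$T(s)=F=B=A=I,\qquad\delta_n=\lambda=2,\qquad\gamma=1,\qquad f\equiv1,\qquad x_1=1.$$
Then $\mathcal F=\{0\}$, but $x_n=1$ for all $n$.

**Corollary 3.2** *Let $C$ be a closed convex subset of a uniformly smooth Banach space, and let $\mathfrak S$ be a one-parameter nonexpansive semigroup on $C$ with $F(\mathfrak S)\ne\emptyset$. Suppose that $\alpha_n\in[0,1]$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $0<t_n\to\infty$. For all $u,x_1\in C$, the sequence*
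$$x_{n+1}=\alpha_nu+(1-\alpha_n)\sigma_{t_n}x_n$$
*converges in norm to the solution of* (3.2) *with $\mathcal F=F(\mathfrak S)$. The same holds with $\frac1n\sum_{j=1}^nT^j$ in place of $\sigma_{t_n}$ and $\mathcal F=F(T)$, for any nonexpansive $T:C\to C$ with a fixed point.*

*Proof* Apply Lemma 2.1 and Theorem 3.1(a) in case (M1), with $W_n=W=I$ and $\beta_n=0$. $\square$

**Corollary 3.3** *Let $X$ be $2$-uniformly smooth, with $\|x+y\|^2\le\|x\|^2+2\langle y,Jx\rangle+\kappa\|y\|^2$. Let $B:X\to X$ satisfy $\langle Bx-By,J(x-y)\rangle\ge\beta\|Bx-By\|^2$, and let $0<\lambda<2\beta/\kappa$. Let $\mathfrak S$ be a one-parameter nonexpansive semigroup on $X$ with $\mathcal F=F(\mathfrak S)\cap B^{-1}(0)\neq\emptyset$. If* (C) *holds and $\inf t_n>0$, then both conclusions of Theorem 3.1 hold with $V_n=\sigma_{t_n}$ and $W_n=I-\lambda B$.*

*Proof* The mapping $W=I-\lambda B$ is strongly nonexpansive, because
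$$\|Wx-Wy\|^2\le\|x-y\|^2-\lambda(2\beta-\kappa\lambda)\|Bx-By\|^2 .$$
Apply Lemma 2.1 and Theorem 3.1 in case (M2). $\square$

**Example 3.1** *Estimate* (1.5) *can fail under the hypotheses of Corollary 3.2.* Let $X=\mathbb R^2\times\mathbb R$. Take as unit ball the sum of the Euclidean unit ball and the segment $\{0\}\times[-1,1]$. The norm is smooth, hence uniformly smooth, and it is invariant under the rotations $R_s$ of the first factor. With $|v|$ the Euclidean length, we have $\|(v,r)\|\ge|v|$, with equality when $|r|\le|v|$.

It follows that $N(v,r)=(v,|v|)$ is nonexpansive. The semigroup
$$T(s)(v,r)=\bigl(R_sv,\ |v|+e^{-s}(r-|v|)\bigr)$$
is nonexpansive too, since $T(s)$ is $e^{-s}I+(1-e^{-s})N$ followed by a rotation. Its only common fixed point is $0$. For $|v|=1$ we have $\sigma_t(v,1)\to(0,1)$, whereas $T(h)(0,1)=(0,e^{-h})$.

**Example 3.2** *Conditions* (W1) *and* (W2) *cannot be replaced by the assumption that $W_n=W$ is averaged.* In the same space fix $|v_0|=1$, and put $g(v,r)=v\cdot v_0$, $a=(v_0,0)$ and $b=(v_0,1)$. Then $\|g\|=\|a\|=\|b\|=g(a)=g(b)=1$. Let
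$$T(s)x=e^{-s}x+(1-e^{-s})g(x)a,\qquad Wx=\tfrac12\bigl(x+g(x)b\bigr).$$
Here $\mathcal F=\{0\}$. But (3.1) with $V_n=\sigma_{t_n}$ and $u=x_1=a$ gives $g(x_n)=1$ for all $n$.

In this example $\|\sigma_tb\|=\|b\|$ while $\sigma_tb\to a\ne b$. So integral means need not form a strongly nonexpansive sequence, and the theorem of [15] does not apply to them.

**Example 3.3** *If $t_n>0$ and $\inf t_n=0$, then convergence to $\mathcal F$ fails for some weights satisfying* (C). Choose an increasing sequence $n_j$ with $t_{n_j}\le2^{-j}$. Put $\alpha_{n_j}=1/j$ and $\beta_{n_j}=0$. At the other indices put $\alpha_n=0$ and $\beta_n=1-2^{-n}$. Take $X=\mathbb R$, $T(s)x=e^{-s}x$, $V_n=\sigma_{t_n}$, $W_n=W=I$ and $u=x_1=1$. Then
$$0\le1-x_{n+1}\le(1-\alpha_n)(1-x_n)+(1-\beta_n)\min\{1,t_n\}.$$
The last term is summable, so Lemma 2.2 gives $x_n\to1\notin\mathcal F=\{0\}$.

**Remark 3.3** Theorem 3.1 compares with earlier work as follows.

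1. It carries the composite scheme of [1] to the Banach spaces described above, for inner mappings satisfying (W1) and (W2), and removes (1.4). By Example 3.3, for semigroups on the whole space, $\inf t_n>0$ is exactly the condition on $\{t_n\}$ under which all weights in (C) are admissible.
2. For nonexpansive semigroups in spaces with a uniformly Gâteaux differentiable norm, it replaces the uniform convexity assumed in [7] by reflexivity and (FP). Both follow from uniform convexity.
3. It needs neither the compactness assumed in [11–13] nor the uniform asymptotic regularity assumed in [14].
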